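# On the size of the weights in parity networks whose hidden units share a few hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

Setiono solved the $N$-bit parity problem with $\lfloor N/2\rfloor+1$ sigmoidal hidden units that share one hyperplane and differ only in their gains. We determine what this sharing costs. At a fixed output accuracy, every single hidden layer solution with one shared hyperplane needs total output weight $(1+\sqrt2)^N$, up to a polynomial factor, whatever the hyperplane and however many hidden units are used. Setiono's linear system attains this bound for suitable gains. More generally, let the hidden units share $K$ arbitrary hyperplanes, where parallel hyperplanes with no input pattern between them count as one. For every fixed $K$, the least total output weight is $\exp(\kappa_KN+o(N))$, where
$$\frac1{\kappa_K}=\frac{1}{\log(1+\sqrt2)}+\frac{(K-1)\pi}{4G}$$
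and $G$ is Catalan's constant.

**Keywords:** Parity problem, feedforward network, sigmoid function, weight size, plank theorem.

## 1. Introduction

The $N$-bit parity problem asks a network to decide whether a binary vector of length $N$ contains an odd number of ones. We consider feedforward networks in which

- there is a single hidden layer and no direct connection from an input to the output, and
- every hidden unit and the output unit use the transfer function $\sigma(t)=1/(1+e^{-t})$.

A result of Sontag [10] implies that $\lfloor N/2\rfloor+1$ hidden units are enough. Setiono [8] obtained the same number with a very simple hidden layer. His $l$th unit computes $\sigma(\alpha_l y)$, where $y$ is one fixed affine function of the input and only the gain $\alpha_l$ varies. The output weights then come from a linear system.

Nothing similar is possible with threshold units. Their hyperplanes must slice every edge of the cube, and this takes $N^{1-o(1)}$ hyperplanes; see Yehuda and Yehudayoff [13] and Xie [12]. For sigmoidal units, Siu, Roychowdhury and Kailath [9] proved a nearly linear lower bound on the number of units, using the rational approximation method of Paturi and Saks [7]. Li, Reichman, Williams and Wu [5] recently proved a nearly quadratic lower bound on the number of connections. These two bounds assume polynomially bounded weights and are not sharp in their constant or logarithmic factors.

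In this paper we ask how small the output weights can be when the hyperplanes are few, while the number of units and all input weights are unrestricted. With $N$ hyperplanes and steep units, total output weight $O(N)$ is enough. With one hyperplane, we show that the answer is $(1+\sqrt2)^N$ up to a polynomial factor, and that Setiono's network with well-chosen gains is already optimal in this sense. Neither a different hyperplane nor additional units can improve the exponent.

We then find the exact exponential rate for every fixed number $K$ of *cuts*. A cut is a family of parallel hyperplanes with no input pattern between them. For $K=1,2,3,4$ the least output weight grows roughly like $2.414^N$, $1.652^N$, $1.420^N$ and $1.310^N$. Parallel cuts attain the optimal rate, and most of the proof goes into showing that no other arrangement does better. We know of no earlier determination of these rates, even for $K=1$.

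## 2. Main results

We use the following notation.

- Patterns are written as $x\in\{-1,1\}^N$. Passing from bits $p_i$ to $x_i=2p_i-1$ changes only the weights and biases of the hidden units. The number of entries equal to $1$ is $s(x)$, and $\chi(x)=(-1)^{s(x)+1}$.
- $\|\cdot\|$ is the sum of the absolute values of the entries of a vector, the values of a function, or the coefficients of a polynomial.
- The net input of the output unit is $F(x)=\tau+\sum_{l=1}^Hv_l\,\sigma(w_l\cdot x+w_{l,0})$. The network *solves* the parity problem if $\chi(x)F(x)\ge1$ for all $x$. Its *output weight* is $\|v\|$. Requiring an output error of at most $1/(1+e^\beta)$, as in [8], multiplies all our bounds by $\beta$.
- A *cut* is a pair $(z,I)$, where $z\in\mathbb R^N$ and $I$ is a nonempty closed interval whose interior contains none of the numbers $z\cdot x$. The interval may be a point or a half-line. A hidden unit *belongs* to the cut if its net input is $\alpha(z\cdot x-\theta)$ for some $\alpha\in\mathbb R$ and $\theta\in I$.
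- $W(N,K)$ is the infimum of $\|v\|$ over all solutions, of any width $H$, whose hidden units belong to at most $K$ cuts.
- Catalan's constant is $G=\int_0^{\pi/4}\log\cot t\,dt=\int_1^\infty\frac{\log t}{1+t^2}\,dt$. We put
$$A=\frac{4G}{\pi}=1.166\ldots,\qquad B=2\log(1+\sqrt2)=1.762\ldots,\qquad \frac1{\kappa_K}=\frac{K-1}{A}+\frac2B. \tag{1}$$

The lower bounds use a test function that correlates with parity but hardly at all with any hidden unit, as in the discriminator method of [4]. The first lemma replaces sigmoids by exponentials.

**Lemma 1** *Consider a solution of the parity problem. Let $\psi$ be a real function on the patterns such that $\psi\chi$ does not take both signs and $|\sum_x\psi(x)|\le1$. Suppose that each hidden unit is either constant on the support of $\psi$, or has net input $\alpha u(x)$, where $u>0$ on that support and*
$$g(\lambda)=\sum_x\psi(x)e^{-\lambda u(x)}$$
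*has total variation at most $\Gamma$ on $[0,\infty)$. Then $\|v\|\ge\|\psi\|/(\Gamma+2)$.*

**Proof** For $\alpha>0$, the geometric series gives
$$\sum_x\psi(x)\sigma(-\alpha u(x))=g(\alpha)-g(2\alpha)+g(3\alpha)-\cdots,$$
which is at most $\Gamma$ in absolute value. Since $\sigma(t)=1-\sigma(-t)$, the inner product of $\psi$ with the output of any hidden unit is at most $\Gamma+1$ in absolute value. Also $|\tau|\le\|v\|$, because $F$ takes both signs. Hence $\|\psi\|\le|\sum_x\psi(x)F(x)|\le(\Gamma+2)\|v\|$. $\square$

We illustrate the method on one cut, which covers the architecture of [8]. The contour integrals in the next two lemmas are modelled on those of Newman [6]. Let
$$D_n=\sum_{k=0}^n\binom nk\binom{n+k}k .$$
This is the value of the $n$th Legendre polynomial at $3$, so it has order $e^{Bn}/\sqrt n$ [11, Theorem 8.21.1].

**Lemma 2 (Lower bound for one cut)** *For $N\ge2$ and $n=\lfloor N/2\rfloor$,*
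$$W(N,1)\ge\frac{D_n}{4(N+1)}.$$

**Proof** Let $(z,I)$ be the cut. No $z_i$ is zero, since parity depends on every input. Replacing $(z,I)$ by $(-z,-I)$ if necessary, we may assume that $I=\{0\}$ or that $I$ contains a negative number. Then every nonnegative value of $z\cdot x$ is at least as large as every $\theta\in I$.

Start from $x^{(n)}=\operatorname{sign}z$. Flip the $n$ inputs with the smallest $|z_i|$, in increasing order of $|z_i|$, to obtain $x^{(n-1)},\dots,x^{(0)}$. Then $z\cdot x^{(0)}\ge0$. The numbers $u_k=z\cdot x^{(k)}-z\cdot x^{(0)}$ have positive, nonincreasing increments, so
$$1<u_k/u_j\le k/j\qquad(1\le j<k\le n). \tag{2}$$

For $1\le k\le n$, let $c_k$ be the residue at $u_k$ of
$$\Phi(y)=\frac{2u_n}{(y+u_n)^2}\prod_{j=1}^n\frac{y+u_j}{y-u_j}.$$
These residues alternate in sign. By (2),
$$|c_k|\ge\frac{u_k}{u_n}\prod_{j\ne k}\frac{u_k+u_j}{|u_k-u_j|}\ge\frac kn\prod_{j\ne k}\frac{k+j}{|k-j|}=\frac k{2n}\binom nk\binom{n+k}k .$$
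Pairing $k$ with $n-k$ gives $\|c\|\ge D_n/4$. For $\lambda\ge0$, integrating $e^{-\lambda y}\Phi(y)$ around the right half-plane gives
$$\Big|\sum_kc_ke^{-\lambda u_k}\Big|\le\frac1{2\pi}\int_{-\infty}^\infty\frac{2u_n\,dt}{t^2+u_n^2}=1 .$$

Put $\psi(x^{(k)})=c_k$ for $1\le k\le n$, and $\psi=0$ elsewhere. For $\theta\in I$, the function $u=z\cdot x-\theta$ satisfies $u(x^{(k)})=u_k+d$ with $d\ge0$. The corresponding $g$ is therefore bounded by $1$ and tends to $0$. Its derivative is a sum of $n$ exponentials, so it has at most $n-1$ real zeros. Lemma 1 applies with $\Gamma=2n-1$. $\square$

For example, when $N=64$ the output weight exceeds $10^{21}$ for every choice of the hyperplane and the gains.

For several cuts we need two kinds of test sequence. The first suits a region with hyperplanes on one side only, and the second a region with hyperplanes on both sides. They account for the two constants in (1).

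**Lemma 3** *Let $\xi_k=\xi_0+2k$ for $0\le k\le n$. In each of the following cases there is a sequence $c_0,\dots,c_n$, depending only on $n$, with $(-1)^kc_k\ge0$ and the stated properties.*

1. *$\|c\|\ge e^{Bn}/2$, and $|\sum_kc_ke^{-\lambda\xi_k}|\le e^{-\lambda\xi_0}$ for all $\lambda\ge0$.*
2. *$\|c\|\ge e^{An-o(n)}$, and $|\sum_kc_ke^{-\lambda\xi_k}|\le\max\{e^{-\lambda(\xi_0-1)},e^{-\lambda(\xi_n+1)}\}$ for all real $\lambda$.*

**Proof** For part 1, take the coefficients of $T_n(1-2q)$, where $T_n$ is the Chebyshev polynomial, and put $q=e^{-2\lambda}$. Then $\|c\|=T_n(3)=\cosh(Bn)$.

For part 2 we may assume that $n$ is even, since otherwise we append a zero to the sequence for $n-1$. Let $L=n+1$, $t(y)=\tan(\pi y/2L)$, $y_k=k+\frac12$ and
$$\Phi(y)=\frac1{(y+1)^2}\prod_{k=0}^n\frac{t(y)+t(y_k)}{t(y)-t(y_k)} .$$
The only poles of $\Phi$ in the strip $0\le\operatorname{Re}y\le L$ are the $y_k$. They are simple, and the residue $c_k$ at $y_k$ has sign $(-1)^k$. On the boundary of the strip, $t(y)$ is purely imaginary or infinite, so the product has modulus $1$. The product also stays bounded as $|\operatorname{Im}y|\to\infty$. Integrating around the strip gives
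$$\Big|\sum_kc_ke^{-2\lambda y_k}\Big|\le\frac1{2\pi}\Big(\pi+\frac{\pi}{L+1}\Big)\max\{1,e^{-2\lambda L}\}.$$
As $\xi_k=\xi_0-1+2y_k$, the required inequality follows. Finally, $t(L/2)=1$ and $t'(L/2)=\pi/L$, so
$$|c_{n/2}|=\frac{2L}{\pi(L/2+1)^2}\prod_{j=1}^{n/2}\cot^2\frac{\pi j}{2L}.$$
Comparison with the integral of $\log\cot$ shows that $\log|c_{n/2}|\ge 4GL/\pi-O(\log(L+1))$. $\square$

We must now find a large region that avoids $K$ arbitrary hyperplanes. Parts 1 and 2 of the next lemma are Ball's plank theorem [2] for a cube and equal relative widths. Part 3 is the refinement that yields the exact exponent: in a coordinate where the chosen point is far from the centre, moving further out brings it no closer to any hyperplane. The proof applies Bang's sign argument [3] after rescaling rows and coordinates. A rescaling of coordinates also precedes Bang's argument in [1].

**Lemma 4** *Let $\bar y_j(\xi)=b_j+\sum_ia_{ji}\xi_i$, $1\le j\le K$, be affine functions, and let $r>0$. There are signs $\varepsilon_j=\pm1$ and a point $\xi^*$ such that*

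1. *$\varepsilon_j\bar y_j(\xi^*)\ge r\sum_i|a_{ji}|$ for every $j$;*
2. *$|\xi_i^*|\le Kr$ for every $i$;*
3. *for every $i$, either $|\xi^*_i|\le(K-1)r$, or $\varepsilon_ja_{ji}\xi_i^*\ge0$ for all $j$.*

**Proof** The conclusions are closed conditions and $\xi^*$ is bounded. By perturbation and compactness we may therefore assume that no $a_{ji}$ is zero. For $t$ in the simplex $\{t_j\ge0,\ \sum_jt_j=1\}$, define
$$d_i(t)=\frac{\sum_jt_j|a_{ji}|}{\sum_jt_j^2a_{ji}^2},\qquad e_j(t)=\sum_i\big(|a_{ji}|-t_jd_i(t)a_{ji}^2\big).$$
These functions are continuous, and $\sum_jt_je_j=0$. Write $e_j^+=\max\{e_j,0\}$. By Brouwer's theorem, the map $t_j\mapsto(t_j+e_j^+)/(1+\sum_ke_k^+)$ has a fixed point. At that point $e_j^+=t_j\sum_ke_k^+$. Multiplying by $e_j$ and summing over $j$ gives $\sum_j(e_j^+)^2=0$. Hence
$$t_j\sum_id_ia_{ji}^2\ge\sum_i|a_{ji}|\quad\text{for all }j, \tag{3}$$
and in particular every $t_j$ is positive.

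Choose the signs $\varepsilon_j$ to maximize
$$\frac r2\sum_id_i\Big(\sum_j\varepsilon_jt_ja_{ji}\Big)^2+\sum_j\varepsilon_jt_jb_j,$$
and put $\xi_i^*=rd_i\sum_j\varepsilon_jt_ja_{ji}$. Reversing $\varepsilon_j$ changes the maximized expression by
$$-2t_j\varepsilon_j\bar y_j(\xi^*)+2rt_j^2\sum_id_ia_{ji}^2.$$
This change is at most $0$, so (3) gives part 1.

Now fix $i$. Among the $K$ numbers $\varepsilon_jt_ja_{ji}$, let the positive ones sum to $S_+$ and the negative ones to $-S_-$. Then
$$\xi_i^*=r\,\frac{S_+^2-S_-^2}{\sum_jt_j^2a_{ji}^2}.$$
The Cauchy–Schwarz inequality gives $|\xi_i^*|\le Kr$. If both signs occur, each of the two sums has at most $K-1$ terms, and it gives $|\xi_i^*|\le(K-1)r$. If only one sign occurs, $\xi_i^*$ has that sign. $\square$

To apply this to binary patterns, we group the inputs into blocks on which each cut has almost constant weights. The following lemma is proved in the Appendix.

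**Lemma 5** *Given $K$, $m$ and $0<\eta<1$, there is a number $T$, independent of $N$, with the following property. For any $K$ cuts $(z_j,I_j)$, one can fix at most $T$ inputs, divide the other inputs into blocks $Q$ of size $m$, and multiply each cut by a positive constant, so that the following holds on the resulting face of the cube. For each $j$, either $z_j\cdot x$ is constant, or there are numbers $b_j$ and $a_{jQ}$ such that*

1. *$\sum_Q\sum_{i\in Q}|z_{ji}-a_{jQ}|\le\eta$;*
2. *either $\sum_Q|a_{jQ}|=1$, or all $a_{jQ}$ vanish and $|b_j|=1$;*
3. *with $y_j(x)=b_j+\sum_Q\sum_{i\in Q}z_{ji}x_i$, every $\theta\in I_j$ satisfies $z_j\cdot x-\theta=y_j(x)+d$ for a constant $d$. Here $d\ge-\eta$ if $y_j$ takes a positive value on the face, and $d\le\eta$ if it takes a negative value.*

**Lemma 6 (Lower bound for $K$ cuts)** *For fixed $K$, $W(N,K)\ge\exp(\kappa_KN-o(N))$.*

**Proof** Write $\kappa=\kappa_K$ and fix $0<\gamma<\kappa$. Let $m$ be large in terms of $K$ and $\gamma$, and put $r=\kappa m/A$. By (1) and the inequality $B<2A$,
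$$m-(K-1)r=2\kappa m/B>r. \tag{4}$$
Let $C\ge1$ bound $\|c\|$ for all the sequences of Lemma 3 with $n\le m$. Given a solution with $K$ cuts, apply Lemma 5 with $\eta=1/(4C)$. Then apply Lemma 4 to the functions $\bar y_j(\xi)=b_j+\sum_Qa_{jQ}\xi_Q$, taking $\bar y_j=0$ for the cuts that have become constant.

The sum of the inputs in a block ranges over the *levels* $-m,-m+2,\dots,m$. For each block $Q$ we choose consecutive levels $\xi_{Q,k}$ and an alternating sequence $c_{Q,k}$ as follows.

- If $|\xi_Q^*|\le(K-1)r$, take the levels in $[\xi_Q^*-r+2,\ \xi_Q^*+r-2]$ and use part 2 of Lemma 3. By (4) this interval lies in $[-m,m]$, so it contains $\kappa m/A-O(1)$ levels.
- If $\xi_Q^*>(K-1)r$, take the levels in $[\xi_Q^*-r+1,\ m]$ and use part 1 of Lemma 3. Since $\xi_Q^*\le Kr$, there are at least $\kappa m/B-O(1)$ of them by (4). In this case $\varepsilon_ja_{jQ}\ge0$ for all $j$, by part 3 of Lemma 4.
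- If $\xi_Q^*<-(K-1)r$, use the mirror image of the preceding choice.

For large $m$ we have $\|c_Q\|\ge e^{(\kappa-\gamma)m}$ in every case. Put $\mu_{jQ}=\varepsilon_ja_{jQ}\xi_Q^*-(r-1)|a_{jQ}|$. In every case, for all $j$ and all $\lambda\ge0$,
$$0\le\varepsilon_ja_{jQ}\xi_{Q,k}-\mu_{jQ}\le2m|a_{jQ}|,\qquad\Big|\sum_kc_{Q,k}\,e^{-\lambda(\varepsilon_ja_{jQ}\xi_{Q,k}-\mu_{jQ})}\Big|\le1. \tag{5}$$

For each chosen level, fix one assignment of the block that has this sum. On the pattern that uses the assignment with index $k_Q$ in each block $Q$, let $\psi=\prod_Qc_{Q,k_Q}$. Let $\psi=0$ on all other patterns. Then $\psi\chi$ does not take both signs, $|\sum_x\psi(x)|\le1$, and
$$\|\psi\|\ge e^{(\kappa-\gamma)(N-T)}.$$

It remains to bound $\Gamma$ in Lemma 1 independently of $N$. Consider a unit of a nonconstant cut $j$, with threshold $\theta$. Part 1 of Lemma 4 and part 2 of Lemma 5 give
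$$M_j:=\varepsilon_jb_j+\sum_Q\mu_{jQ}=\varepsilon_j\bar y_j(\xi^*)-(r-1)\sum_Q|a_{jQ}|\ge1 .$$
On the support of $\psi$ we have $\varepsilon_jy_j=M_j+\sum_Qu_Q(k_Q)$, where $u_Q=\varepsilon_j\sum_{i\in Q}z_{ji}x_i-\mu_{jQ}$. The number $u_Q(k)$ differs from $\varepsilon_ja_{jQ}\xi_{Q,k}-\mu_{jQ}$ by at most
$$E_Q=\sum_{i\in Q}|z_{ji}-a_{jQ}|,$$
and $\sum_QE_Q\le\eta$. Thus $\varepsilon_jy_j\ge1-\eta>0$ on the support. By part 3 of Lemma 5,
$$u:=\varepsilon_j(z_j\cdot x-\theta)=M+\sum_Qu_Q(k_Q)$$
for a constant $M\ge1-\eta\ge\frac34$. In particular $u>0$ on the support.

The function $g$ of Lemma 1 now factors as
$$g(\lambda)=e^{-\lambda M}\prod_Qg_Q(\lambda),\qquad g_Q(\lambda)=\sum_kc_{Q,k}e^{-\lambda u_Q(k)}.$$
From (5) and Bernoulli's inequality,
$$|g_Q(\lambda)|\le1+C(e^{\lambda E_Q}-1)\le e^{C\lambda E_Q},\qquad|g_Q'(\lambda)|\le C(2m|a_{jQ}|+E_Q)\,e^{C\lambda E_Q}.$$
Since $C\eta\le M/2$, the product rule gives
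$$|g'(\lambda)|\le\big(M+C(2m+\eta)\big)e^{-\lambda M/2}.$$
The total variation of $g$ is therefore at most $2+6Cm$. Lemma 1 yields
$$\|v\|\ge\frac{e^{(\kappa-\gamma)(N-T)}}{4+6Cm}.$$
The numbers $m$, $C$ and $T$ do not depend on $N$, and $\gamma$ is arbitrary. $\square$

We turn to the upper bounds. From here on $N$ is large, implied constants are absolute, and $J=[1/(4N^2),\,1-1/(4N^2)]$. We use four standard facts. In the first three, $P$ is a real polynomial of degree at most $n\le N$.

**(a)** $\max_{[0,1]}|P|\le2\max_J|P|$. This follows from Markov's inequality $\max_{[0,1]}|P'|\le2n^2\max_{[0,1]}|P|$.

**(b)** $\|P\|\le e^{Bn}\max_{[0,1]}|P|$. To see this, interpolate at the points $q_0<\dots<q_n$ of $[0,1]$ where $T_n(1-2q_i)=(-1)^i$. The coefficient of $q^k$ in the $i$th Lagrange polynomial is zero or has sign $(-1)^{i+k}$. Hence $\|P\|\le T_n(3)\max_{[0,1]}|P|$.

**(c)** If $|P(q)|\le\max\{1,q\}^n$ for all $q\ge0$, then $|P(-1)|\le e^{An}$. Indeed, the Poisson inequality for the polynomial $P(t^2)$ at the point $t=\sqrt{-1}$ gives
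$$\log|P(-1)|\le\frac1\pi\int_{-\infty}^\infty\frac{\log|P(t^2)|}{1+t^2}\,dt\le\frac{4n}\pi\int_1^\infty\frac{\log t}{1+t^2}\,dt .$$

**(d)** Let $\mathcal A\subset\mathbb R^n$ be bounded, let $f\in\mathbb R^n$ and let $M>0$. Suppose that $|c\cdot f|\le M$ whenever $\sup_{a\in\mathcal A}|c\cdot a|\le1$. Then $f=\sum_lv_la_l$ for linearly independent $a_l\in\mathcal A$ and coefficients with $\|v\|\le2M$. Indeed, by separation $f/M$ lies in the closed convex hull of $\pm\mathcal A$. The convex hull is a neighbourhood of $0$ in its span, so it contains $f/(2M)$. Any linear dependence among the vectors used can be employed to remove one of them without increasing $\|v\|$.

To use (d), we need to pass from bounds on sums of sigmoids to bounds on sums of exponentials.

**Lemma 7** *Let $c$ be a finite real sequence and let $y_k\ge\frac13$. If $|\sum_kc_k\sigma(-\alpha y_k)|\le2$ for all $\alpha>0$, then*
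$$\Big|\sum_kc_kq^{y_k}\Big|\le R:=2N^8+e^{-N^2/20}\|c\|\qquad\text{for all }q\in J.$$

**Proof** Let $(\nu_n)$ be the inverse of the sequence $(-1)^{n-1}$ under Dirichlet convolution. It is multiplicative, equals the Möbius function at odd $n$, and satisfies $\nu_{2^k}=2^{k-1}$ for $k\ge1$. Thus $|\nu_n|\le n$. Expanding each sigmoid in its geometric series shows that $e^{-u}=\sum_n\nu_n\sigma(-nu)$ for $u>0$, with absolute convergence.

Put $\alpha=-\log q\ge1/(4N^2)$. Then
$$\sum_kc_kq^{y_k}=\sum_n\nu_n\sum_kc_k\sigma(-n\alpha y_k).$$
The terms with $n\le N^4$ contribute at most $2N^8$. The others contribute at most $\|c\|\sum_{n>N^4}ne^{-n/(12N^2)}\le e^{-N^2/20}\|c\|$. $\square$

**Lemma 8 (Upper bound for $K$ cuts)** *For large $N$ and $1\le K\le N$, there is a solution with $K$ parallel cuts, at most $N+1$ hidden units, and $\|v\|=O(N^{11}e^{\kappa_KN})$.*

**Proof** Write $\kappa=\kappa_K$. By (1), we can divide $\{0,\dots,N\}$ into consecutive nonempty intervals $S_0,\dots,S_K$ such that the two outer ones have at most $\lceil\kappa N/B\rceil+1$ elements and the others have at most $\lceil\kappa N/A\rceil$. Let $m_j=\max S_{j-1}$. We use the units
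$$\sigma(\alpha(s(x)-\theta)),\qquad\alpha\in\mathbb R,\quad\theta\in\{m_j+\tfrac13,\ m_j+\tfrac23\},\quad1\le j\le K.$$
They belong to $K$ cuts. Suppose that $c\in\mathbb R^{N+1}$ satisfies $|\sum_sc_s\sigma(\alpha(s-\theta))|\le1$ for all these units. By (d), it suffices to prove that
$$\Big|\sum_s(-1)^sc_s\Big|=O(N^{11}e^{\kappa N}). \tag{6}$$

Letting $\alpha\to-\infty$ gives $|\sum_{s<\theta}c_s|\le1$. For $\alpha>0$ it follows that
$$\Big|\sum_s\operatorname{sign}(s-\theta)\,c_s\,\sigma(-\alpha|s-\theta|)\Big|=\Big|\sum_sc_s\sigma(-\alpha(s-\theta))-\sum_{s<\theta}c_s\Big|\le2.$$
Define
$$U_j(q)=\sum_{s>m_j}c_sq^{s-m_j-1},\qquad V_j(q)=\sum_{s\le m_j}c_sq^{m_j-s}.$$
Lemma 7, applied to the two thresholds of cut $j$, shows that on $J$
$$|q^{2/3}U_j-q^{1/3}V_j|\le R,\qquad|q^{1/3}U_j-q^{2/3}V_j|\le R.$$
Solving for $U_j$ and $V_j$ bounds both by $2R/(q^{1/3}-q)=O(N^2R)$ on $J$. By (a), they are $O(N^2R)$ on $[0,1]$. By (b),
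$$\|c\|=\|U_1\|+\|V_1\|=O(N^2Re^{BN}).$$
Inserting the definition of $R$ and absorbing the term containing $\|c\|$ gives $\|c\|=O(N^{10}e^{BN})$. Consequently $R=O(N^8)$, and all $U_j$ and $V_j$ are $O(N^{10})$ on $[0,1]$.

Now apply (b) to $V_1$ and $U_K$, whose degrees are at most $\kappa N/B+1$. This shows that $S_0$ and $S_K$ contribute $O(N^{10}e^{\kappa N})$ to (6).

For an inner interval $S_j$ with $L$ elements, let $P(q)=\sum_{s\in S_j}c_sq^{s-m_j-1}$. Then
$$P(q)=U_j(q)-q^LU_{j+1}(q),\qquad q^{L-1}P(1/q)=V_{j+1}(q)-q^LV_j(q).$$
Hence $|P(q)|=O(N^{10})\max\{1,q\}^{L-1}$ for all $q\ge0$. Since $L-1\le\kappa N/A$, fact (c) gives $|P(-1)|=O(N^{10}e^{\kappa N})$. Summing over the $K+1$ intervals proves (6). $\square$

For one cut, we can use exactly the network of [8]. Let $H=\lfloor N/2\rfloor+1$. In terms of the bits $p_i$, its hidden units are $\sigma(\alpha_ly)$ with $y=\frac12+\sum_i(-1)^{N-i+1}p_i$, and its output weights solve
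$$\sum_{l=1}^H\sigma\big(\alpha_l(k-\tfrac12)\big)v_l+\tau=(-1)^k\quad(1\le k\le H),\qquad\sum_{l=1}^Hv_l+2\tau=0. \tag{7}$$
The last equation makes $F$ an odd function of $y$. All values of $y$ lie in $\{\pm\frac12,\dots,\pm(H-\frac12)\}$, and $y-\frac12$ has the parity of the pattern. Every solution of (7) therefore gives $F=\chi$.

**Lemma 9 (Upper bound for one hyperplane)** *For large $N$, there are positive gains $\alpha_1,\dots,\alpha_H$ for which (7) is nonsingular and its solution satisfies $\|v\|=O(N^9(1+\sqrt2)^N)$.*

**Proof** Let $a(\alpha)\in\mathbb R^H$ have entries $\sigma(\alpha(k-\frac12))-\frac12$. Eliminating $\tau$ turns (7) into $\sum_lv_la(\alpha_l)=f$, where $f_k=(-1)^k$.

Suppose that $|c\cdot a(\alpha)|\le1$ for all $\alpha>0$. Letting $\alpha\to\infty$ gives $|\sum_kc_k|\le2$, and so $|\sum_kc_k\sigma(-\alpha(k-\frac12))|\le2$ for all $\alpha>0$. By Lemma 7, the polynomial $P(q)=\sum_kc_kq^{k-1}$ is bounded by $2NR$ on $J$. Its degree is at most $N/2$, so (a) and (b) give $\|c\|\le4NRe^{BN/2}$. Absorbing the term containing $\|c\|$ gives
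$$\|c\|=O(N^9(1+\sqrt2)^N).$$

The admissible vectors $c$ thus form a bounded set, so the vectors $a(\alpha)$ span $\mathbb R^H$. By (d), $f$ has a representation of the required weight by linearly independent vectors $a(\alpha_l)$. Extend these to a basis of such vectors, giving the added ones coefficient zero. $\square$

Lemmas 2, 6, 8 and 9 together give our main theorem.

**Theorem 1** *Consider sigmoidal networks with a single hidden layer of any width, arbitrary real weights and no direct connections, which solve the $N$-bit parity problem in the sense that $\chi F\ge1$. For every fixed $K\ge1$, the least output weight of such a network with at most $K$ cuts satisfies*
$$\lim_{N\to\infty}\frac{\log W(N,K)}{N}=\left(\frac1{\log(1+\sqrt2)}+\frac{(K-1)\pi}{4G}\right)^{-1}.$$
*This rate is attained with parallel cuts and at most $N+1$ hidden units. For $K=1$, there are absolute constants $C_1,C_2>0$ such that, for all large $N$,*
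$$C_1N^{-3/2}(1+\sqrt2)^N\le W(N,1)\le C_2N^{9}(1+\sqrt2)^N,$$
*and the upper bound is met by the network of [8], with $\lfloor N/2\rfloor+1$ hidden units and suitable gains.*

## 3. Conclusion

A single hyperplane is enough for sigmoidal units to solve the parity problem, but only with exponentially large output weights. With suitable gains, Setiono's linear system achieves the least possible output weight up to a polynomial factor. Each further cut adds exactly $\pi/(4G)$ to the reciprocal of the optimal exponent.

Two questions remain. First, our upper bound holds for all $K\le N$, while the matching lower bound is proved for fixed $K$. Second, for $K\ge2$ our construction uses two thresholds within each cut. If only $K$ distinct hyperplanes are allowed, the lower bound still holds, but we do not know the exact rate.

## Appendix

We prove Lemma 5. The first step adapts the treatment of vectors with many scales in [13].

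Choose $\zeta>0$ with $\zeta K\le\eta/(8m)$. Let $D\ge1$ be such that, in every dimension up to $K$, the unit sphere of the maximum norm has a $\zeta$-net of at most $D$ points. Then choose $\delta>0$ so small that
$$E:=\zeta K+Dm\delta\le\eta/(4m).$$
Finally, choose integers $n$ and $h$ with $(1-\delta)^n\le\delta^2/4$ and $2^h>2K$.

*Removing large weights.* Let $S$ be the set of free inputs, initially all of them, and let $R_j=\sum_{i\in S}|z_{ji}|$. Repeat the following operation for as long as possible. If a cut $j$ has been charged fewer than $nh$ times and $|z_{ji}|>\delta R_j$ for some $i\in S$, delete $i$ from $S$ and charge $j$ once. At most $Knh$ inputs are deleted. Call a cut *fine* if at the end $|z_{ji}|\le\delta R_j$ for all $i\in S$.

A cut $j$ that is not fine was charged $nh$ times. Let $\omega_k$ be the value of $|z_{ji}|$ at its $k$th charge. Let $R^{(k)}$ be the value of $R_j$ just before that charge, and let $R^{(nh+1)}$ be its final value. Then
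$$\delta R^{(k)}<\omega_k\le R^{(k)},\qquad R^{(k+1)}\le(1-\delta)R^{(k)},$$
and hence $R^{(k+n)}<\delta\omega_k/4$. So each of the $h$ numbers $\omega_1,\omega_{1+n},\dots,\omega_{1+(h-1)n}$ after the first is less than a quarter of its predecessor, and the last exceeds $4R_j/\delta$. Their $2^h$ signed sums are therefore more than $4R_j/\delta$ apart.

Give the deleted inputs independent uniform signs, and let $o_j$ be the value of $z_j\cdot x$ at the centre of the resulting face. Conditioning on all signs except these $h$ shows that $o_j$ is within $R_j/\delta$ of a given endpoint of $I_j$ with probability at most $2^{-h}$. There are at most $2K$ endpoints. We can thus fix the signs so that this happens for no endpoint of any cut that is not fine.

For such a cut we have $o_j\notin I_j$. Otherwise the values of $z_j\cdot x$ on the face, which are within $R_j$ of $o_j$, would lie in the interior of $I_j$. Hence
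$$\operatorname{dist}(o_j,I_j)>R_j/\delta. \tag{8}$$
Cuts with $R_j=0$ are constant on the face and need no further attention. Scale all the others so that $R_j=1$.

*Forming the blocks.* For $i\in S$, let $z^i$ be the vector of the weights $z_{ji}$ of the remaining fine cuts, and let $r_i$ be its maximum norm. Then $r_i\le\delta$ and $\sum_ir_i\le K$. Assign each $i$ to a point $e$ of the net such that $z^i-r_ie$ has maximum norm at most $\zeta r_i$. If there are no such cuts, put all inputs in one class.

Sort each class by decreasing $r_i$ and divide it into consecutive blocks of $m$ inputs. Fewer than $m$ inputs are left over in each class, and we fix them to $1$. In total, at most $T=Knh+Dm$ inputs have been fixed. Let $o_j'$ be the value of $z_j\cdot x$ at the centre of the final face. Let $\theta_j$ be the point of $I_j$ nearest to $o_j'$, and put $b_j=o_j'-\theta_j$. Then $y_j=z_j\cdot x-\theta_j$ on this face.

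For a fine cut $j$ and a block $Q$ in the class of $e$, put $a_{jQ}=e_j\max_{i\in Q}r_i$, and let $\rho_j=\sum_Q|a_{jQ}|$. Within one class, the differences $\max_Qr_i-\min_Qr_i$ sum to at most $\delta$. Therefore
$$\sum_Q\sum_{i\in Q}|z_{ji}-a_{jQ}|\le\zeta K+Dm\delta=E.$$
The leftover inputs have total absolute weight at most $Dm\delta\le E$, so $m\rho_j\ge1-2E\ge\frac12$. It follows that $2\delta\le2E\le\eta\rho_j$.

For a cut that is not fine, put $a_{jQ}=0$ and $\rho_j=|b_j|$. Since $|o_j'-o_j|\le1$ and $\delta\le\eta/4$, inequality (8) gives $\rho_j\ge1/\delta-1\ge2/\eta$.

In both cases we have shown that
$$\sum_Q\sum_{i\in Q}|z_{ji}-a_{jQ}|\le\eta\rho_j,\qquad 2|z_{ji}|\le\eta\rho_j\quad\text{for every free }i. \tag{9}$$

*Moving the threshold.* Suppose that $y_j$ takes a positive value on the face, and that $\theta\in I_j$ exceeds $\theta_j$. Since $\theta_j$ is the point of $I_j$ nearest to $o_j'$, we have $b_j\le0$. As $b_j$ is the mean of $y_j$ over the face, $y_j$ also takes a nonpositive value.

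Along some edge of the face, $z_j\cdot x$ therefore passes from a value at most $\theta_j$ to a value greater than $\theta_j$. The latter value is at least $\theta$, because $(\theta_j,\theta)$ lies in the interior of $I_j$. By (9), $d=\theta_j-\theta\ge-\eta\rho_j$. This inequality is trivial when $\theta\le\theta_j$. The case in which $y_j$ takes a negative value is symmetric.

Dividing cut $j$, together with $b_j$ and the $a_{jQ}$, by $\rho_j$ gives all three parts of Lemma 5. $\square$
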